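# Every strongly convex $C^{1,1}$ function is the optimal value function of a completely convex $C^{2,\alpha}$ problem, for each $\alpha<1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<\alpha<1$. We prove that a strongly convex function on $\mathbb R^r$ is the optimal value function of an unconstrained problem, with a jointly convex objective whose Hessian is bounded and $\alpha$-Hölder, if and only if its gradient is Lipschitz. The minimizers can be made unique, and the objective can be given the same Hessian at all of them. At most $\frac{20r}{1-\alpha}\log\frac5{1-\alpha}$ decision variables are used. For problems with bounded solution sets, $\frac r{1-\alpha}$ variables are necessary in general, and the result fails both for $\alpha=1$ and without strong convexity.

Geometrically, a strongly convex body is a projection of a convex body with $C^{2,\alpha}$ boundary exactly when its own boundary is $C^{1,1}$. For $r\ge2$ each such body is the domain of a completely convex problem satisfying the Slater condition, with arbitrary bounded lower semi-continuous optimal values on the boundary. This also answers a question of Stein and Sudermann-Merx.

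**Keywords:** Complete convexity, optimal value function, shadow of a convex body, second order sensitivity, inner semi-continuity.

**AMS subject classifications:** 90C31, 90C25, 52A20, 26B25.

## 1 Introduction

This article is about families of problems
$$P(t):\qquad \min_x\ f(t,x)\quad\text{s.t.}\quad g_i(t,x)\le0,\ i\in I,$$
where $t\in\mathbb R^r$, $x\in\mathbb R^n$, and $I$ is finite and possibly empty. The family is *completely convex* ([6]) if $f$ and all $g_i$ are convex in $(t,x)$. We write $M(t)$ for the feasible set, $M^*(t)$ for the set of optimal points and $f^*(t)$ for the optimal value. All problems below are required to satisfy the following condition.

**Assumption 1.1** *Whenever $M(t)$ is non-empty, $M^*(t)$ is non-empty and bounded.*

For $C^1$ data satisfying the Slater condition in $(t,x)$, complete convexity yields a first order theory without any nondegeneracy of the optimal points. Stein and Sudermann-Merx [12] carry this theory to the boundary of $\operatorname{dom}f^*$. They describe the domain as a level set of $\min_x\max_i g_i(t,x)$. For a single constraint this is the optimal value function of a smooth unconstrained problem, so unconstrained problems also govern the shape of the domain.

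We ask what second derivatives of the data contribute. If $I=\emptyset$, $f$ is $C^2$ and $D^2_{xx}f$ is positive definite at the optimal point, then $f^*$ is $C^2$ near $t$ and
$$D^2f^*(t)[s]^2=\min_{d\in\mathbb R^n}D^2f(t,x)[(s,d)]^2. \tag{1}$$
The extensions of this formula in [5] rely on second order sufficient conditions.

Without such conditions one meets Kiselman's problem of how smooth the shadow of a smooth convex body is. For bodies in $\mathbb R^3$ he showed in [7] that a $C^{2,1}$ boundary gives a twice differentiable shadow, and that a $C^\infty$ boundary need not give a $C^2$ shadow. In higher dimensions even twice differentiability can fail (Sedykh [11]). The class $C^{1,1}$ is preserved, and related classes are studied in [8]. Ancona [1] asked the inverse question of which functions are marginal functions of $C^2$ functions. He gave a partial answer for $r=n=1$, without joint convexity.

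We solve the inverse problem under complete convexity for all strongly convex functions and all $r$. Let $C^{2,\alpha}_b$ denote the $C^2$ functions whose Hessian is bounded and globally $\alpha$-Hölder. Our main result, Theorem 3.8, says that for $0<\alpha<1$ *every* strongly convex function with Lipschitz gradient is the optimal value function of an unconstrained completely convex $C^{2,\alpha}_b$ problem. Thus Lipschitz continuity of the gradient is the only restriction. Theorem 2.3 shows that the range of $\alpha$ is optimal, and that the number of decision variables is optimal up to a factor of order $\log\frac5{1-\alpha}$.

The following function will serve as a test case.

**Example 1.2** *Let $Z\subset\mathbb R$ be measurable and such that both $Z$ and its complement have positive measure in every interval. Choose $v\in C^{1,1}(\mathbb R)$ with $v''=1+1_Z$ almost everywhere, and put $V_0(t)=\sum_{m=1}^r v(t_m)$. Then $V_0$ is strongly convex and has a Lipschitz gradient. For $c=1,2$ let $\mathcal T_c$ be the set of all $t$ with*
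$$V_0(t+s)=V_0(t)+\langle\nabla V_0(t),s\rangle+\tfrac c2|s|^2+o(|s|^2).$$
*By Lebesgue's differentiation theorem, both sets have positive measure in every ball. In particular, $V_0$ is not $C^2$ on any open set.*

Section 2 collects the necessary conditions. Section 3 contains the construction. Section 4 treats the domain of $f^*$ and the values of $f^*$ on its boundary, and Section 5 closes with some remarks.

## 2 Necessary properties of $f^*$

In this section $I=\emptyset$, and $f$ is convex and $C^2$.

### 2.1 Standard results

The following facts are well known.

**Proposition 2.1** *The function $f^*$ is convex, and $M^*$ is locally bounded with closed graph. For $x\in M^*(t)$ we have:*

a) *$f^*$ is differentiable at $t$, and $\nabla f(t,x)=(\nabla f^*(t),0)$.*

b) *If $f^*$ has a second order Taylor expansion at $t$ with Hessian $Q$, then $D^2f(t,x)[(s,d)]^2\ge Q[s]^2$ for all $(s,d)$.*

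*If $D^2f$ is bounded, then $\nabla f^*$ is Lipschitz.*

**Proof.** Convexity is [12, Prop. 2.1]. The sets $\{x\mid f(t',x)\le f^*(t)+1\}$ are uniformly bounded for $t'$ near $t$ by [12, Lemma 2.5]. Since $f^*$ is continuous, the claims on $M^*$ follow. The remaining claims follow from the convexity of $f^*$ and the inequality $f^*(t+s)\le f(t+s,x+d)$, which is an equality at $(s,d)=0$. •

Not every convex function with Lipschitz gradient is an optimal value function of this kind.

**Example 2.2** *Suppose that $r=1$ and $f^*(t)=\max\{t,0\}^2$. Letting $t\searrow0$ in Proposition 2.1b) gives $x\in M^*(0)$ with $D^2f(0,x)[(s,d)]^2\ge2s^2$. But $f$ vanishes on the segment from $(0,x)$ to any point of $\{-1\}\times M^*(-1)$. This is a contradiction.*

### 2.2 The number of decision variables

**Theorem 2.3** *Let $0<\alpha\le1$, let $D^2f$ be locally $\alpha$-Hölder, and let $f^*$ be the function $V_0$ from Example 1.2. Then $(1-\alpha)n\ge r$. In particular, $\alpha=1$ is impossible for every $n$.*

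**Proof.** Since $\mathcal T_2$ is dense, Proposition 2.1 and a limit argument give, for every $t$, a point $x(t)\in M^*(t)$ with
$$D^2f(t,x(t))[(s,d)]^2\ge2|s|^2\qquad\text{for all }(s,d). \tag{2}$$
Fix $t\in\mathcal T_1$. Put $z=(t,x(t))$, $Q=D^2f(z)$ and $\psi(\zeta)=f(z+\zeta)-f(z)-\langle\nabla f(z),\zeta\rangle$. For $|\zeta|\le1$ write $\zeta=a+b$ with $b\in\ker Q$ and $a\perp\ker Q$. The number $q=(Q[\zeta]^2)^{1/2}$ is comparable to $|a|$. Convexity and Taylor's formula give
$$\psi(\zeta)\ge\psi(a)+\langle\nabla\psi(a),b\rangle\ge\tfrac12q^2-Cq^{1+\alpha}|\zeta|.$$
Now take $\zeta=(s,x(t+s)-x(t))$ with $s\neq0$ small. By $t\in\mathcal T_1$ and (2), we have $\psi(\zeta)\le\frac34|s|^2\le\frac38q^2$. Hence either $|\zeta|>1$ or $|\zeta|\ge q^{1-\alpha}/(8C)$. As $|s|=o(|s|^{1-\alpha})$, there is an integer $m=m(t)$ with
$$|x(t+s)-x(t)|\ge|s|^{1-\alpha}/m\qquad\text{for }0<|s|\le1/m.$$

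By countable subadditivity, $m(t)$ is constant on some set $\mathcal T\subset\mathcal T_1$ of positive outer measure and diameter at most $1/m$. For small $\delta$, this set contains at least $c\delta^{-r}$ points at mutual distance at least $\delta$. Their images lie in a bounded subset of $\mathbb R^n$ and have mutual distance at least $\delta^{1-\alpha}/m$. Thus $\delta^{-r}\le C\delta^{-(1-\alpha)n}$, and we let $\delta\searrow0$. •

## 3 Realization of a prescribed $f^*$

Fix $0<\alpha<1$ and a strongly convex function $V:\mathbb R^r\to\mathbb R$ with Lipschitz gradient. After multiplying $V$ by a constant, we may assume that $\nabla V$ is $\frac12$-Lipschitz.

### 3.1 A dual formulation

Strong convexity and Lipschitz continuity of the gradient are dual under conjugation ([10, Prop. 12.60]). Hence
$$U(p)=\sup_t\{\langle p,t\rangle-V(t)\}-\tfrac12|p|^2$$
has both properties, and so does its conjugate $W$. Let $\mu>0$ be a modulus of strong convexity of $W$. Then
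$$\min_y\{W(y)-\langle p,y\rangle\}=-U(p), \tag{3}$$
and the minimizer $\bar y(p)=\nabla U(p)$ is Lipschitz in $p$.

A partial Legendre transform reduces joint convexity to convexity in $x$.

**Lemma 3.1** *Let $h\in C^{2,\alpha}_b(\mathbb R^r\times\mathbb R^n)$ satisfy $|D^2h|\le\frac12$. Suppose that each $h(p,\cdot)$ is convex, has minimal value $-U(p)$ and a unique minimizer, and that $D^2h=0$ at these minimizers. Then*
$$f(t,x)=\max_p\{\langle t,p\rangle-\tfrac12|p|^2+h(p,x)\}$$
*is convex and belongs to $C^{2,\alpha}_b$. Each $f(t,\cdot)$ has minimal value $V(t)$ and a unique minimizer, at which $D^2f=\operatorname{diag}(I_r,0)$.*

**Proof.** The function $f$ is a supremum of convex functions. The maximand is strongly concave in $p$, and its maximizer solves $p-\nabla_ph(p,x)=t$. So $p(t,x)$ is $C^1$ and Lipschitz, and $\nabla f=(p,\nabla_xh(p,x))$. Differentiating shows that $D^2f$ is a fixed smooth function of $D^2h(p(t,x),x)$, with value $\operatorname{diag}(I_r,0)$ at $D^2h=0$. This proves $f\in C^{2,\alpha}_b$.

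Given $t$, put $p=\nabla V(t)$. Then $t=p+\nabla U(p)$ and
$$f(t,x)\ge V(t)+h(p,x)+U(p)\ge V(t).$$
Equality throughout forces $x$ to minimize $h(p,\cdot)$. For this $x$, the non-negative function $h(\cdot,x)+U$ vanishes at $p$, so $\nabla_ph(p,x)=-\nabla U(p)$. Thus $p=p(t,x)$, and equality does hold. •

The idea behind the construction of $h$ is as follows. The function in (3) is affine in $p$. Substituting $y=Ax$ with small $A$ therefore makes all its second derivatives small, but it stretches the set of minimizers by $1/A$. We fold this set back with sawtooth functions, and we repeat the procedure with $A\to0$. Penalty terms keep the successive changes of variables convex.

The use of rapidly increasing frequencies goes back to Nash [9], and the cyclic reuse of blocks of coordinates to Assouad [2]. The resulting gradient $\nabla h$ is non-constant on a connected set of its critical points, as in Whitney's example [13].

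### 3.2 Scales and encodings

Put $\lambda=1+\frac{1-\alpha}5$ and $\beta=(2-\lambda)/\lambda^3$. Then $1>\beta\ge1-4(\lambda-1)>\alpha$. Let $N$ be the least integer with $(\lambda-1)\lambda^{N-5}\ge1$. Since $\log\lambda\ge(1-\alpha)/6$,
$$5<N\le\frac{10}{1-\alpha}\log\frac5{1-\alpha}. \tag{4}$$
We set $n=2rN$ and split $x\in\mathbb R^n$ into $N$ blocks in $\mathbb R^{2r}$. The block with number $j$ modulo $N$ is denoted by $x^{[j]}$.

For a small $\varepsilon>0$ and real $s\ge0$ let
$$A_s=\varepsilon^{\lambda^s},\qquad \rho_s=A_{s+1},\qquad R_s=A_{s+2},$$
and let $\sigma_j=A_{j-1}R_j$ for integers $j\ge1$. Constants $C$ may depend on $r$, $\alpha$, $V$ and on fixed cut-off functions. They never depend on $\varepsilon$, on indices or on points. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in indices and points. All statements are meant for sufficiently small $\varepsilon$.

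For fixed $c>0$, the ratio $A_{s+c}/A_s$ is $o(1)$ and decreases in $s$. Comparing exponents gives
$$\frac{R_{j+1}}{R_j}\le\frac{R_j}{\rho_j}\le\frac{A_j}{A_{j-1}},\qquad \frac{A_{j-1}^2}{A_j}=R_j^\beta,\qquad A_{j-1}^2R_j\le R_{j+1},\qquad \frac{\rho_{j+N}}{A_{j+N}}\le R_{j+3}. \tag{5}$$
The last inequality also holds for $j=0$.

Fix a probability measure $\nu$ with a smooth even density supported in the unit ball of $\mathbb R^r$, and put
$$W_j(y)=\int W(y+R_{j+1}z)\,d\nu(z),\qquad H_j(p,y)=W_j(y)-\langle p,y\rangle.$$
Then $W_j\to W$, and $H_j\ge-U(p)$ by Jensen's inequality. Moreover,
$$\mu I_r\le D^2W_j\le CI_r,\qquad |D^3W_j|\le C/R_{j+1},\qquad|\nabla W_j-\nabla W|\le CR_{j+1}. \tag{6}$$
Mollifying $\bar y$ at a small fixed multiple of the scale $R_j$ gives smooth maps $\bar y_j$ with $|\bar y_j-\bar y|\le R_j/8$ and $|D^k\bar y_j|\le CR_j^{1-k}$. In derivative bounds, $k$ always ranges over $1,2,3$.

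**Encoders.** Let $S$ be smooth and $1$-periodic with $S(u)=u$ for $|u|\le0.4$. For $a\in\{0,1\}$ put $S^a_j(u)=\rho_jS(u/\rho_j-a/2)$. Define $e^a_j=0$ for $j<0$, $e_0^a(u)=u/A_0$, and
$$e^a_j(u)=e^a_{j-N}\big(u-S^a_j(u)\big)+S^a_j(u)/A_j\qquad(j\ge1).$$
Let $e_j:\mathbb R^r\to\mathbb R^{2r}$ have the components $e^a_j(y_m)$. For $j\ge0$,
$$|D^ke_j|\le CA_j^{-1}\rho_j^{1-k},\qquad |e_{j+N}-e_j|\le CR_{j+3}. \tag{7}$$
The first bound follows by induction. The constant does not grow, because the first summand of the recursion gains the factor $A_j/A_{j-N}=o(1)$. The second bound follows from the first and (5). Consequently the limits $E(y)^{[j]}=\lim_{l\to\infty}e_{j+lN}(y)$ define a map $E:\mathbb R^r\to\mathbb R^n$ with
$$|E(y)^{[j]}-e_j(y)|\le CR_{j+3}. \tag{8}$$

**Decoders.** Let $\omega^0+\omega^1=1$ be a smooth $1$-periodic partition of unity, with $\omega^a$ supported within distance $0.3$ of $\mathbb Z+a/2$. For $j\ge1$ define linear maps $\Omega_j(p):\mathbb R^{2r}\to\mathbb R^r$ and maps $\ell_j$ by
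$$(\Omega_j(p)\xi)_m=\sum_a\omega^a\big(\bar y_j(p)_m/\rho_j\big)\xi_{a,m},$$
$$\ell_j(p,x)=\bar y_j(p)+A_j\Omega_j(p)\big(x^{[j]}-e_j(\bar y_j(p))\big).$$
Then $\ell_j$ is affine in $x$, and $|D^k\Omega_j|\le C\rho_j^{-1}R_j^{1-k}$. The derivative of $e_j^a$ equals $1/A_j$ within distance $0.4\rho_j$ of $\rho_j(\mathbb Z+a/2)$. Therefore
$$\ell_j(p,x)-y=A_j\Omega_j(p)\big(x^{[j]}-e_j(y)\big)\qquad\text{if }|y-\bar y_j(p)|\le\rho_j/10. \tag{9}$$
For $j=0$ put $(\Omega_0\xi)_m=\xi_{0,m}$ and $\ell_0=A_0\Omega_0x^{[0]}$. Then the identity in (9) holds for all $y$.

### 3.3 The approximating functions

For $j\ge1$ and $\max\{0,j-N+1\}\le i\le j$ define tolerances
$$\tau_{jj}=\sigma_j/A_j,\qquad \tau_{ij}=R_{i+1+(j-i-1)/N}\quad(i<j).$$
Whenever the terms are defined, they satisfy
$$\tau_{ij}\ge\max\{R_j,R_{i+2}\},\qquad A_i\tau_{ij}\ge\sigma_j,\qquad\tau_{jj}\le R_{j-1},\qquad\tau_{i,j+1}=o(\tau_{ij}). \tag{10}$$
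The *residual* $w_j(p,y,x)$ is the vector consisting of the components
$$w_j^i=\frac{x^{[i]}-e_i(y)}{\tau_{ij}}\quad\text{for these }i,\qquad\text{and}\qquad\frac{y-\bar y_j(p)}{R_j}.$$
It is the sum of a linear function of $x$ and a function of $(p,y)$. By (7) and (10),
$$|\partial_yw_j|\le C/\sigma_j,\qquad|\partial_y^2w_j|\le C/(\sigma_j\rho_j). \tag{11}$$

We fix three smooth radial functions of $w$.

- $\chi$ equals $1$ for $|w|\le3$ and $0$ for $|w|\ge4$.
- $\varsigma$ equals $0$ for $|w|\le1$ and $1$ for $|w|\ge2$.
- $\theta(w)=\vartheta(\sqrt{1+|w|^2})$, where $\vartheta$ is convex, vanishes up to $\sqrt{5/4}$, and has derivative $1$ from $\sqrt2$ on.

Thus $\theta$ is convex, vanishes for $|w|\le\frac12$, and is positive for $|w|\ge1$. Its derivatives of orders one to three are bounded. With $\vartheta'=\vartheta'(\sqrt{1+|w|^2})$ we have
$$|\nabla\theta|\le\vartheta'\le1,\qquad\text{and}\qquad D^2\theta\ge\tfrac1{71}\vartheta'\,\mathrm{Id}\quad\text{for }|w|\le4. \tag{12}$$

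The $j$-th *transition* and *penalty* are, for $|z|\le1$,
$$\mathcal Y_j(p,y,x;z)=y+\sigma_j\Xi_j,\qquad \Xi_j=\chi(w_j)\Omega_j(p)w^j_j+\frac{A_j}{A_{j-1}}\varsigma(w_j)z,$$
$$\Lambda_j(p,y,x)=KR_j\sigma_j\,\theta(w_j).$$
The constant $K$ will be fixed in Proposition 3.3, independently of $\varepsilon$. We have $|\Xi_j|\le C$, and (9) gives
$$\mathcal Y_j=\ell_j(p,x)+A_jR_j\varsigma(w_j)z\quad\text{if }|w_j|\le3,\qquad\mathcal Y_j=y+A_jR_jz\quad\text{if }|w_j|\ge4. \tag{13}$$

Given $(p,x)$ and $z_1,z_2,\dots$ in the unit ball, put $Y_0=\ell_0$ and $Y_j=\mathcal Y_j(p,Y_{j-1},x;z_j)$. The approximations of $h$ are
$$h_J(p,x)=\int\Big[H_J(p,Y_J)+\sum_{j=1}^J\Lambda_j(p,Y_{j-1},x)\Big]\,d\nu(z_1)\cdots d\nu(z_J). \tag{14}$$
Call step $j$ *exact* if $|w_j(p,Y_{j-1},x)|<\frac12$. In an exact step the penalty vanishes and $Y_j=\ell_j(p,x)$.

**Lemma 3.2** *If $|w_m(p,y,x)|\le4$ for some $y$, then all steps $j<m$ are exact.*

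**Proof.** We first show that $|w_{j+1}(p,y,x)|\le4$ implies $|w_j(p,y,x)|\le\frac14$. If the index $i$ occurs in both residuals, then $w_j^i=o(1)$ by (10). The only other possible index is $i=j+1-N$. For it, $x^{[i]}=x^{[j+1]}$, and (7) and (10) give
$$|x^{[i]}-e_i(y)|\le4R_j+CR_{i+3}=o(R_{i+2}).$$
So $w_j^i=o(1)$ again. The last component of $w_j$ has norm at most $\frac18+o(1)$. This proves the implication, and hence $|w_j(p,y,x)|\le\frac14$ for all $j<m$.

Now let $1\le j<m$, and assume inductively that $Y_{j-1}=\ell_{j-1}$. By (9) and $|w_{j+1}(p,y,x)|\le4$,
$$|Y_{j-1}-y|\le CA_{j-1}\tau_{j-1,j+1}=o(\sigma_j).$$
With (11) we obtain $|w_j(p,Y_{j-1},x)|\le\frac14+o(1)$, so step $j$ is exact. •

### 3.4 Convexity

**Proposition 3.3** *If $K$ is sufficiently large and then $\varepsilon$ sufficiently small, all functions $h_J(p,\cdot)$ are convex.*

**Proof.** Fix $J$, $p$ and $z_1,\dots,z_J$, and let $\Psi(x)$ be the integrand in (14). Dots denote derivatives along a line in $\mathbb R^n$ at a given point $x$. We show $\ddot\Psi\ge0$. In this proof the constants $C$ do not depend on $K$.

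If all steps up to $J$ are exact at $x$, then $\Psi=H_J(p,\ell_J(p,\cdot))$ near $x$, which is convex. Otherwise let $m$ be the first step which is not exact. Lemma 3.2 gives $|w_j(p,Y_{j-1},x)|>4$ for all $j>m$. Hence, near $x$, the map $y:=Y_{m-1}$ is affine, and each $Y_j$ with $m<j\le J$ differs from $Y:=Y_m$ by a constant. It follows that
$$\ddot\Psi=D^2W_J[\dot Y]^2+\sum_{m<j\le J}D^2_{(y,x)}\Lambda_j[(\dot Y,\dot x)]^2+\langle q,\ddot Y\rangle+\ddot\Lambda_m,$$
where $q=\nabla W_J(Y_J)-p+\sum_{m<j\le J}\partial_y\Lambda_j$.

By (11) and the convexity of $\theta$, the $j$-th Hessian term is at least $-CK(R_j/\rho_j)|\dot Y|^2$. Since $\sum_jR_j/\rho_j=o(1)$, (6) gives
$$\ddot\Psi\ge\tfrac\mu2|\dot Y|^2+\langle q,\ddot Y\rangle+\ddot\Lambda_m. \tag{15}$$
Drop the index $m$ from $w,R,\rho,\sigma$. As $\ddot y=0$, (11) yields $|\ddot w|\le C|\dot y|^2/(\sigma\rho)$. Thus
$$\ddot\Lambda_m\ge KR\sigma D^2\theta[\dot w]^2-CK\vartheta'\frac R\rho|\dot y|^2. \tag{16}$$
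If $|w|>4$, then $\dot Y=\dot y$ and $\ddot Y=0$. So (15) and (16) give $\ddot\Psi\ge0$.

Let $|w|\le4$. For fixed $p$ and $z_m$, the map $\Xi_m$ is a function of $w$ with bounded first and second derivatives. In particular $|\dot y|\le|\dot Y|+C\sigma|\dot w|$, and therefore
$$\frac R\rho|\dot y|^2\le o(1)\big(|\dot Y|^2+R\sigma|\dot w|^2\big). \tag{17}$$
Combining (12) with (15)–(17) gives
$$\ddot\Psi\ge\tfrac\mu4|\dot Y|^2+\tfrac K{100}\vartheta'R\sigma|\dot w|^2-|q||\ddot Y|. \tag{18}$$
For $|w|<1$, the map $Y=\ell_m(p,\cdot)$ is affine near $x$, and we are done.

It remains to treat $1\le|w|\le4$, where $\vartheta'=1$. Here $|Y_J-\bar y(p)|\le5R+C\sum_{j\ge m}\sigma_j\le CR$. Also $\sum_{j>m}|\partial_y\Lambda_j|\le CK\sum_{j>m}R_j=o(R)$. Since $\nabla W(\bar y(p))=p$, we obtain $|q|\le CR$. By (17),
$$|q||\ddot Y|\le CR\sigma\big(|\dot w|^2+|\ddot w|\big)\le C_1R\sigma|\dot w|^2+o(1)|\dot Y|^2,$$
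with $C_1$ independent of $K$. For $K\ge100C_1$, the right-hand side of (18) is non-negative. •

From now on $K$ is fixed, and constants may depend on it.

### 3.5 Smoothness

For functions of $(p,y,x)$, let $D_j$ denote differentiation with respect to $(p,\eta,x)$, where $y=A_j\eta$. When $j$ is fixed we abbreviate $A=A_j$, $A'=A_{j-1}$, $R=R_j$, $\rho=\rho_j$ and $\sigma=\sigma_j=A'R$. By (7) and (10),
$$|D_{j-1}^kw_j|+|D_{j-1}^k\Xi_j|\le CR^{-k}. \tag{19}$$
Where $|w_j|<3$ we have in addition
$$|D_{j-1}^k\mathcal Y_j|\le CAR^{1-k}. \tag{20}$$
To see this, use (13). The term $AR\varsigma(w_j)z$ is covered by (19). For $\ell_j$, differentiate (9) with $y$ fixed. The derivatives involving only $p$ are bounded by $C\sigma\rho^{-1}R^{1-k}$, and $\sigma/\rho\le A$ by (5). Those involving $x$ are bounded by $CAR^{1-k}$.

Define linear operators $T_j$ and functions $F_j$ by
$$T_jF(p,y,x)=\int F\big(p,\mathcal Y_j(p,y,x;z),x\big)\,d\nu(z),\qquad F_j=T_jH_j+\Lambda_j-H_{j-1}.$$
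Then (14) gives
$$(h_J-h_{J-1})(p,x)=(T_1\cdots T_{J-1}F_J)(p,\ell_0,x). \tag{21}$$
For $0\le j<J$ we use the seminorms
$$\|F\|_{j,J}=\sup\max\left\{\frac{|D_jF|}{A_jR_J},\ \frac{|D_j^2F|}{R_J^\beta},\ \frac{|D_j^3F|}{R_J^{\beta-1}}\right\}.$$

**Lemma 3.4** *We have $\|F_J\|_{J-1,J}\le C$.*

**Proof.** Put $j=J$. Since $A'\le R^\beta$ by (5), it suffices to prove $|D^k_{j-1}F_j|\le CA'R^{2-k}$. For $\Lambda_j$ this follows from (19). The remaining part of $F_j$ is an average of the functions
$$H_j(p,y+B)-H_{j-1}(p,y),\qquad B=\sigma\Xi_j.$$
Derivatives of $B$ vanish unless $|w_j|\le4$, and in that case $|\nabla W_j(y+B)-p|\le CR$. The differential of the displayed function is
$$\langle\nabla W_j(y+B)-p,dB\rangle+A'\langle\nabla W_j(y+B)-\nabla W_{j-1}(y),d\eta\rangle-\langle B,dp\rangle.$$
Each term is bounded by $CA'R$.

For higher derivatives we estimate the two summands separately. By (5) and (6), $|D_{j-1}^2H_l|\le CA'$ and $|D_{j-1}^3H_l|\le CA'^3/R_{j+1}\le CA'/R$ for $l\in\{j-1,j\}$. The substitution $\eta\mapsto\eta+R\Xi_j$ has $k$-th derivatives bounded by $CR^{1-k}$. Wherever its higher derivatives are non-zero, $|\partial_\eta H_j|\le CA'R$ at the image point. The chain rule gives the claim. •

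The next lemma shows that passing from one scale to the preceding one costs only a constant factor.

**Lemma 3.5** *For $1\le j<J$ we have $\|T_jF\|_{j-1,J}\le C\|F\|_{j,J}$.*

**Proof.** Let $\|F\|_{j,J}\le1$ and put $\tilde R=R_J$. By (5),
$$\frac1R\le\frac{A'}{AR}\le\frac1{\tilde R},\qquad\frac{A'\tilde R}R\le\frac{A'^2\tilde R}{AR}=R^{\beta-1}\tilde R\le\tilde R^\beta. \tag{22}$$
Call a function $G(p,\eta,x)$ *admissible* if
$$|DG|\le CA'\tilde R,\qquad|D^2G|\le C\tilde R^\beta,\qquad|D^3G|\le C\tilde R^{\beta-1}.$$
If $G$ is admissible and $|D^k\iota|\le CR^{1-k}$, then $G\circ\iota$ is admissible. Indeed, its second derivative is at most $C(\tilde R^\beta+A'\tilde R/R)$, its third is at most $C(\tilde R^{\beta-1}+\tilde R^\beta/R+A'\tilde R/R^2)$, and (22) applies. We must show that $T_jF(p,A'\eta,x)$ is admissible, and we do so on two overlapping open sets.

Where $|w_j|<3$, this function is an average of compositions $G\circ\iota$ with $G(p,\eta,x)=F(p,A\eta,x)$ and $\iota=(p,\mathcal Y_j/A,x)$. Here $G$ is admissible by assumption, and $\iota$ is controlled by (20).

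Where $|w_j|>2$, we have $\varsigma=1$. There the function equals $G\circ\iota$ with
$$G(p,\eta,x)=\int F(p,A'\eta+ARz,x)\,d\nu(z),\qquad\iota=\big(p,\ \eta+R\chi(w_j)\Omega_jw_j^j,\ x\big).$$
The map $\iota$ is controlled as in (19), so only $G$ needs to be checked. The first derivatives of $G$ are at most $CA'\tilde R$. Derivatives not involving $\eta$ inherit their bounds from $F$. Any derivative in $\eta$ can be transferred to the density of $\nu$ at the cost of a factor $CA'/(AR)$. A second derivative involving $\eta$ is therefore at most $CA'^2\tilde R/(AR)\le C\tilde R^\beta$.

These bounds on second derivatives remain valid if the density is replaced by one of its derivatives. Hence a third derivative involving $\eta$ is at most $CA'(AR)^{-1}\tilde R^\beta\le C\tilde R^{\beta-1}$. •

**Proposition 3.6** *The functions $h_J$ converge locally in $C^2$ to a function $h\in C_b^{2,\alpha}$ with $|D^2h|\le\frac12$. At $x=E(\bar y(p))$ we have $h(p,x)=-U(p)$ and $D^2h(p,x)=0$.*

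**Proof.** The linear map $\ell_0/A_0$ has norm one. So (21) and the last two lemmas bound the first three derivatives of $h_J-h_{J-1}$ by $C^JR_J$, $C^JR_J^\beta$ and $C^JR_J^{\beta-1}$, respectively. By interpolation, the $\alpha$-Hölder seminorm of its Hessian is at most $2C^JR_J^{\beta-\alpha}$. Since $\beta>\alpha$ and $R_J$ decays doubly exponentially,
$$\sum_{J\ge1}C^JR_J^{\beta-\alpha}=o(1).$$
Moreover, $|D^2h_0|\le CA_0$, and $D^3h_0$ is bounded. The first assertion thus follows once the values $h_J$ converge at some point.

Let $x=E(\bar y(p))$. By (8) and (10), $|w_j(p,\bar y(p),x)|\le\frac14$ for all $j$. By Lemma 3.2, all steps are exact. For each $J$ we therefore have $h_J=H_J(\cdot,\ell_J)$ near $(p,x)$. From (8) and (9) we get $|\ell_J(p,x)-\bar y(p)|\le CR_J$, so $h_J(p,x)\to-U(p)$. Finally, $|\partial_yH_J(p,\ell_J(p,x))|\le CR_J$, and (20) gives $|D^2h_J(p,x)|\le CA_J\to0$. •

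### 3.6 The main result

**Proposition 3.7** *For each $p$, the function $h(p,\cdot)$ is convex, and $E(\bar y(p))$ is its unique minimizer.*

**Proof.** Convexity follows from Proposition 3.3. Since $H_J\ge-U(p)$ and all penalties are non-negative, (14) gives, for every $j$,
$$h(p,x)\ge-U(p)+\int\Lambda_j(p,Y_{j-1},x)\,d\nu(z_1)\cdots d\nu(z_{j-1}).$$
So $E(\bar y(p))$ is a minimizer. If $x$ is any minimizer, then for every $j$ there is some $y$ with $|w_j(p,y,x)|\le1$. By (7),
$$|x^{[j]}-e_j(\bar y(p))|\le\tau_{jj}+CR_j/A_j\longrightarrow0.$$
Hence $x=E(\bar y(p))$. •

**Theorem 3.8** *Let $r\ge1$ and $0<\alpha<1$. There is an integer*
$$n\le\frac{20r}{1-\alpha}\log\frac5{1-\alpha}$$
*such that the following are equivalent for every strongly convex function $V:\mathbb R^r\to\mathbb R$.*

a) *$V$ is differentiable with Lipschitz gradient.*

b) *There is a convex function $f\in C_b^{2,\alpha}(\mathbb R^r\times\mathbb R^n)$ with $V(t)=\min_xf(t,x)$ for all $t$, each minimum being attained at exactly one point.*

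*If $L$ is a Lipschitz constant of $\nabla V$, then $f$ can be chosen with $D^2f=\operatorname{diag}(2LI_r,0)$ at all optimal points.*

**Proof.** Proposition 2.1 shows that b) implies a). For the converse, carry out the construction for $V/(2L)$. By Propositions 3.6 and 3.7, Lemma 3.1 applies. Multiply the resulting function by $2L$. The bound on $n=2rN$ follows from (4). •

**Example 3.9** *The function $V_0$ from Example 1.2 is the optimal value function of an unconstrained completely convex $C_b^{2,\alpha}$ problem for every $\alpha\in(0,1)$, but not for $\alpha=1$. The least possible number of decision variables lies between $\frac r{1-\alpha}$ and $\frac{20r}{1-\alpha}\log\frac5{1-\alpha}$.*

**Remark 3.10** *The examples in [7, 11] show that second order regularity can be lost under projection. By Theorem 3.8, for $C^{2,\alpha}$ data with $\alpha<1$ every strongly convex $C^{1,1}$ behaviour occurs. Even for $V(t)=\frac12|t|^2$ we obtain a problem with unique minimizers for which (1) is false at every $t$ and in every direction $s\neq0$.*

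*Two known representation theorems omit one of our requirements. Semiconcave functions are locally minima of compact families of quadratic functions ([10, Th. 10.33]), but without convexity in the decision variable. Continuous maps are solution maps of jointly convex problems ([4]), but no smoothness of the data is required there.*

## 4 The domain of $f^*$ and its boundary

Let $r\ge2$ and $0<\alpha<1$. A convex body is a compact convex set with interior points. It is *strongly convex* if it is an intersection of balls of a common radius.

### 4.1 Shadows of smooth convex bodies

**Theorem 4.1** *A strongly convex body $\mathcal D\subset\mathbb R^r$ is the orthogonal projection of a finite-dimensional convex body with $C^{2,\alpha}$ boundary if and only if $\operatorname{bd}\mathcal D$ is $C^{1,1}$. In that case the body can be chosen in $\mathbb R^{r+n}$, with $n$ from Theorem 3.8.*

**Proof.** A convex body with $C^2$ boundary is a union of balls of a common radius. So is its projection, which therefore has a $C^{1,1}$ boundary.

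Conversely, assume $0\in\operatorname{int}\mathcal D$. Let $\gamma$ be the gauge of $\mathcal D$, and put $V=\gamma^2-1$. Then $\nabla V$ is Lipschitz, and almost everywhere
$$\tfrac12D^2V=\nabla\gamma\nabla\gamma^\top+\gamma D^2\gamma.$$
This matrix is homogeneous of degree zero. At a boundary point $t$ where it exists, write $s=at+u$ with $u$ tangent to $\operatorname{bd}\mathcal D$. We have $\langle\nabla\gamma(t),t\rangle=1$ and $D^2\gamma(t)t=0$. The principal curvatures are bounded below by a positive constant, so
$$\tfrac12D^2V(t)[s]^2=a^2+D^2\gamma(t)[u]^2\ge c|s|^2.$$
Thus $V$ is strongly convex.

Theorem 3.8 provides a convex $g_0\in C_b^{2,\alpha}$ with $\min_xg_0(t,x)=V(t)$ and unique minimizers. The set $\{g_0\le0\}$ projects onto $\mathcal D$, and it is compact by [12, Lemma 2.5]. Since $g_0$ takes negative values, its gradient does not vanish on $\{g_0=0\}$. Hence the boundary of this set is $C^{2,\alpha}$. •

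### 4.2 Boundary values of $f^*$

It is asked in [12, Sec. 4] whether $M$ can fail to be inner semi-continuous relative to its domain when its graph is described by convex functions satisfying the Slater condition. It can, and the boundary values of $f^*$ may even be prescribed.

**Corollary 4.2** *Let $\mathcal D$ be a strongly convex body with $C^{1,1}$ boundary, and let $b:\operatorname{bd}\mathcal D\to\mathbb R$ be bounded and lower semi-continuous. There is a problem with a linear objective and one convex $C^{2,\alpha}$ constraint such that $\operatorname{gph}M$ is compact, the Slater condition holds in $(t,x)$, and*
$$\operatorname{dom}f^*=\mathcal D,\qquad f^*=b\ \text{ on }\operatorname{bd}\mathcal D.$$
*If $\mathcal D$ is the unit ball, one decision variable and a $C^\infty$ constraint suffice.*

**Proof.** The set
$$\mathcal Z=\operatorname{conv}\{(t,u)\mid t\in\operatorname{bd}\mathcal D,\ b(t)\le u\le\sup b\}$$
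is compact and projects onto $\mathcal D$. Every $t\in\operatorname{bd}\mathcal D$ is an extreme point of $\mathcal D$, so the fiber of $\mathcal Z$ over $t$ is $[b(t),\sup b]$.

By [3], every non-empty closed convex subset of a Euclidean space is the zero set of a non-negative convex $C^\infty$ function. Let $\psi$ be such a function for $\mathcal Z$. Its level sets are bounded because $\mathcal Z$ is. With $g_0$ from the preceding proof, consider
$$\min_{x,u}\ u\quad\text{s.t.}\quad g_0(t,x)+\psi(t,u)\le0.$$
The graph of the feasible set mapping is compact. The minimum of the constraint function over $(x,u)$ equals $V(t)$ on $\mathcal D$ and is positive elsewhere. This gives the domain and the Slater condition. For $t\in\operatorname{bd}\mathcal D$, feasibility means that both summands vanish, and hence $f^*(t)=b(t)$.

For the unit ball, use $|t|^2-1$ in place of $g_0$ and omit $x$. •

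If $b$ equals $0$ at one point and $1$ elsewhere, then $f^*$ is discontinuous at that point, and $M$ is not inner semi-continuous there. For the unit ball this example does not need Section 3.

## 5 Final remarks

Theorem 3.8 also applies to an arbitrary function with Lipschitz gradient after a large multiple of $|t|^2$ has been added. Subtracting this term again, we find that every such function on $\mathbb R^r$ is the optimal value function of an unconstrained $C^{2,\alpha}_b$ problem which is convex in $x$. This answers the $C^{1,1}$ version of Ancona's question when several decision variables are allowed.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 3.8 is needed. We also do not characterize the optimal value functions of completely convex $C^{2,\alpha}$ problems among functions which are not strongly convex. By Example 2.2, such a characterization must restrict the behaviour near affine pieces.
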